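# Iteratively Reweighted Outcome Weighted Learning Can Be Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning (OWL) estimates a treatment rule by weighted classification. Bounded nonconvex versions of the binomial loss have been proposed to protect it from outliers. Their learning rates concern a global minimizer, whereas the rule is computed by iteratively reweighted convex optimization (IRCO), started at the binomial solution. We show that the computed rule can be inconsistent. For the binomial loss truncated at 1, the exponential kernel and one uniform covariate, we give a fixed smooth trial in which the starting point and the global minimizer are both consistent. Yet IRCO ends by giving the inferior treatment to 99% of patients, with excess risk above $1/4$. In the same setting, a vanishing fraction of outliers can reverse the rule for everyone, and we find the exact order of this fraction. We also characterize the losses for which the algorithm is consistent. Among robust binomial losses $T$ with $T(p)+T(-p)>\sup T$ for all $p$, IRCO is consistent for all universal kernels and all nondegenerate trials with bounded weights if and only if $T(p)+T(-p)$ is nonincreasing in $p\ge0$. Finally, for losses whose weights decay fast enough, a three-point design depending on the sample size shows that geometric noise conditions give Gaussian kernel IRCO no uniform rate when the penalty vanishes.

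## 1 Introduction

Patients with the same diagnosis often respond differently to the same therapy. Personalized medicine uses this variation through individualized treatment rules, which choose a treatment from baseline characteristics (Qian and Murphy, 2011).

We consider a randomized trial with covariates $X\in\mathbb R^m$, treatment $A\in\{1,-1\}$, reward $R\ge0$ and known propensity $\pi(a,x)$. Write $\mu_a(x)=\mathbb E[R\mid X=x,A=a]$. The optimal rule is $d^*=\operatorname{sign}(\mu_1-\mu_{-1})$. The expected reward lost by following a decision function $F$ is its excess risk,
$$
\mathcal E(F)=\mathbb E\big[|\mu_1(X)-\mu_{-1}(X)|\;\mathbb I\{\operatorname{sign}F(X)\ne d^*(X)\}\big].
$$
OWL estimates $d^*$ by minimizing a reward-weighted surrogate loss over a reproducing kernel Hilbert space (Zhao et al., 2012). Residual weighted learning (RWL) replaces the rewards by residuals (Zhou et al., 2017).

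Wang (2026a) developed a theory of OWL for general losses. It includes robust losses $T=g\circ s$, with $s$ the binomial loss and $g$ concave and bounded. For four such families, that article derives a linear bound on the excess risk in terms of the excess surrogate risk, and it gives learning rates for the global minimizer. It computes the rule by IRCO, which starts at the binomial solution and repeatedly downweights poorly fitted patients. The theory assumes that the algorithm attains the minimum. We ask how much of it can be extended to the rule that is actually computed.

Earlier results do not settle this question. IRCO decreases its objective, and under differentiability conditions its limit points are stationary (Wang, 2024). Difference-of-convex algorithms for truncated losses likewise seek local solutions (Wu and Liu, 2007; Park and Liu, 2011). In sparse linear models, a good convex start leads to a statistically accurate local solution (Fan et al., 2014; Loh, 2017). Li and Bradic (2018) prove consistency of suitably stopped boosting with nonconvex losses, and Wang (2026b) studies gradient descent for OWL with wide neural networks. Robustness of kernel methods has been examined through influence functions (Debruyne et al., 2010) and boundedness of the solution (Kanamori et al., 2014). We know of no earlier example in which reweighting turns a consistent kernel classifier into an inconsistent one while the global minimizer remains consistent.

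This article makes four contributions. First, for the exponential kernel and one covariate, we show that IRCO is inconsistent for a class of losses that we call metastable. The class contains the truncated binomial loss throughout the interior of the parameter range in Wang (2026a). Second, in the same setting, we find the order of the number of outliers that reverses the entire rule. Third, under a strict form of Wang's condition A2, we give a necessary and sufficient condition on the loss for IRCO to be consistent over nondegenerate trials. Fourth, we show that for none of Wang's four families does the geometric noise rate hold uniformly for the computed rule.

The mechanism is a moving front. A small region in which the fit has the wrong sign changes the weights of its neighbors, and so it grows at every iteration. The barrier method that we use comes from the theory of bistable reaction–diffusion equations (Fife and McLeod, 1977). A similar growth from a seed explains the success of spatially coupled codes (Kudekar et al., 2011). Here the method must work for a discrete iteration with random data and possibly discontinuous weights.

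Section 2 describes the algorithm and two conditions on the loss. Section 3 gives the inconsistency results, Section 4 the characterization, and Section 5 the result on rates. Section 6 concludes. The supplementary material contains all proofs.

## 2 Robust Binomial Losses and Reweighting

### 2.1 The IRCO Algorithm

Let $s(p)=\log(1+e^{-p})$ and $\varphi(p)=-s'(p)=1/(1+e^p)$. Throughout, $g$ is bounded, concave, nondecreasing and Lipschitz on $[0,\infty)$, strictly increasing on $[0,\log2]$, and $g(0)=0$. Fix a choice $g'$ of supergradient, and put
$$
T=g\circ s,\qquad D=\sup T,\qquad w=g'\circ s,\qquad G(p)=T(p)+T(-p).
$$
The weight function $w$ is bounded, nonnegative and nondecreasing, and it is positive on $(0,\infty)$. Values at $\pm\infty$ are defined as limits, so $w(-\infty)=0$ and $G(\pm\infty)=D$.

Given independent observations $(X_i,A_i,R_i)$, OWL uses labels $y_i=A_i$ and weights $\rho_i=R_i/\pi(A_i,X_i)$. RWL uses $y_i=A_i\operatorname{sign}(\hat r_i)$ and $\rho_i=|\hat r_i|/\pi(A_i,X_i)$. Here $\hat r_i$ is the residual from the inverse-propensity-weighted linear regression of $R$ on $X$.

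Let $\mathcal H$ be the Hilbert space of a kernel $k$. Decision functions have the form $F=f+b$ with $f\in\mathcal H$. All our results hold both when $b=0$ and when $b$ is an unpenalized intercept. The objective is
$$
J_n(F)=\frac1n\sum_{i=1}^n\rho_iT(y_iF(X_i))+\frac\lambda2\|f\|_{\mathcal H}^2 .
$$
The $j$th IRCO iterate $F^{(j)}=f^{(j)}+b^{(j)}$ minimizes
$$
\frac1n\sum_{i=1}^n\rho_iW_i\,s(y_iF(X_i))+\frac\lambda2\|f\|_{\mathcal H}^2, \tag{1}
$$
where $W_i=1$ for $j=0$ and $W_i=w(y_iF^{(j-1)}(X_i))$ for $j\ge1$. These are Algorithms 1 and 2 of Wang (2026a).

Two degenerate cases need a convention. If there is an intercept and all positive values of $\rho_iW_i$ belong to one label $y$, the infimum is approached as $b\to y\infty$, and we take $f=0$ and $F\equiv y\infty$. If no value is positive, we take $F\equiv0$.

### 2.2 Two Conditions on the Loss

Condition A2 of Wang (2026a) states that $G\ge D$. Let $\mathcal R_T(F)=\mathbb E[\mu_1T(F)+\mu_{-1}T(-F)]$. Its integrand equals $|\mu_1-\mu_{-1}|T(d^*F)+\min(\mu_1,\mu_{-1})G(F)$. Thus A2 gives Wang's linear bound
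$$
T(0)\,\mathcal E(F)\le\mathcal R_T(F)-\mathcal R_T^*,\qquad \mathcal R_T^*=D\,\mathbb E\min(\mu_1,\mu_{-1}). \tag{2}
$$
The behavior of the algorithm depends on finer properties of the loss.

**Definition 2.1 (Monotonicity).** The loss satisfies condition (M) if $G$ is nonincreasing on $[0,\infty)$.

For differentiable $T$, this is the hypothesis of Lemma 2.10 of Wang (2026a), where it serves as a convenient way to verify A2.

**Definition 2.2 (Metastability).** Let $\bar\eta\in(1/2,1)$ and $C(p)=\bar\eta T(p)+(1-\bar\eta)T(-p)$. The loss is *metastable at* $\bar\eta$ if there are $p_2<0<p_1$ such that $w$ is continuous at $\pm p_1$ and
$$
C'(p_1)>0,\qquad C(p_2)<\min_{0\le p\le p_1}C(p).
$$

The function $C$ is the conditional risk of a patient for whom treatment 1 is better. The first inequality places an obstacle at $p_1$. The second says that some value of the wrong sign has lower risk than every value of the correct sign before the obstacle.

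**Lemma 2.1.**

1. If $G(p)>D$ for all $p\in\mathbb R$ and (M) fails, then $T$ is metastable at every $\bar\eta$ sufficiently close to $1/2$.
2. The truncated loss $\min(\sigma,s)$ is metastable at $\bar\eta$ if $\bar\eta<1-e^{-\sigma}$ and $\bar\eta\sigma<H(\bar\eta)$, where $H(t)=-t\log t-(1-t)\log(1-t)$.
3. The losses in Table 2 of Wang (2026a) divide as in Table 1.

| Family | $g(z)$ | (M) holds | Metastable at some $\bar\eta$ |
|---|---|---|---|
| acave | $\frac12\{1-\cos\min(\sqrt{2z}/\sigma,\pi)\}$ | $\frac{2\log2}{\pi^2}<\sigma^2<\frac{4\log2}{\pi^2}$ | |
| bcave | $1-(1-2z/\sigma^2)_+^3$ | $2\log2<\sigma^2\le4+2\log2$ | $4+2\log2<\sigma^2<\frac{2\log2}{1-2^{-1/3}}$ |
| ccave | $1-e^{-z/\sigma^2}$ | $0<\sigma^2<1$ | |
| tcave | $\min(\sigma,z)$ | $\sigma=\log2$ | $\log2<\sigma<2\log2$ |

*Table 1: Classification of the robust binomial losses. It covers the ranges in Wang (2026a), except the upper endpoints for bcave and tcave.*

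## 3 Inconsistency for Metastable Losses

For measurable $\eta:[0,1]\to[0,1]$, let $P_\eta$ be the following trial. The covariate is uniform on $[0,1]$, treatment is assigned by a fair coin, and the reward is binary with
$$
\mu_1(x)=\eta(x),\qquad\mu_{-1}(x)=1-\eta(x).
$$
This section uses the exponential kernel $k(x,x')=e^{-|x-x'|/\varrho}$, which is the Matérn kernel of order $1/2$. The fitted function varies on the length scale
$$
h=\sqrt{\lambda\varrho/2}.
$$

### 3.1 Propagation of the Wrong Treatment

The next theorem shows that an interval with length of order $h$ can determine the treatment of the whole population.

**Theorem 3.1.** Let $T$ be metastable at $\bar\eta$. There are constants $c,K,\eta_0>0$, depending only on $g$ and $\bar\eta$, with the following property. Let $nh_n/\log n\to\infty$, and let $\eta_n:[0,1]\to[0,\bar\eta]$ be measurable. Then, for OWL and for RWL, with probability tending to one under $P_{\eta_n}$,
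$$
F^{(j)}(x)\le-c\qquad\text{for all }x\in[0,1]\text{ and all }j\ge K/h,
$$
simultaneously for all $(\lambda,\varrho)$ such that $\lambda/\varrho\le c$, $\;h_n\le h\le c$, and $\eta_n\le\eta_0$ on $[0,Kh]$.

The conclusion passes to every limit point of the iterates. It also covers tuning parameters chosen from the data, provided that they lie in the stated region. Combining it with Theorem 4.1 below gives a counterexample in which the trial does not depend on $n$.

**Corollary 3.2.** Let $T$ be metastable at $\bar\eta$ and let $\varepsilon>0$. There is an infinitely differentiable, strictly increasing $\eta:[0,1]\to(0,\bar\eta)$ such that the following statements hold for OWL under $P_\eta$, whenever $\varrho$ is fixed, $\lambda_n\to0$ and $n\lambda_n\to\infty$.

1. For each fixed $j$, $\mathcal E(F^{(j)})\to0$ in probability.
2. If $G\ge D$, global minimizers of $J_n$ have excess risk tending to zero in probability.
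3. With probability tending to one, every iterate with $j\ge K/h$ gives the inferior treatment to a fraction at least $1-\varepsilon$ of the population, and has excess risk at least $2\bar\eta-1-\varepsilon$.

For example, take the loss truncated at $\sigma=1$, which satisfies $G>D$. Since $0.63<1-e^{-1}$ and $H(0.63)>0.65$, it is metastable at $\bar\eta=0.63$. We obtain a trial in which 99% of patients have response rates of about 63% and 37% under the two treatments, and IRCO gives all of them the second. The excess risk exceeds $1/4$. By Theorem 3.1, the same failure occurs for RWL. This combination of loss, kernel and algorithm is the method called Exponential-Robust in the data analysis of Wang (2026a), although that analysis has several covariates.

### 3.2 Sensitivity to Outliers

The initial interval can also be created by contamination, even when treatment 1 is better for everyone.

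**Corollary 3.3.** Let $T$ be metastable at $\bar\eta$, and consider OWL under $P_\eta$ with $\eta\equiv\bar\eta$. Let the tuning be deterministic, with $\lambda/\varrho\to0$, $h\to0$ and $nh/\log n\to\infty$. There are constants $c',K'>0$, depending only on $g$ and $\bar\eta$, such that the following hold with probability tending to one.

1. If at most $c'nh$ observations are replaced by arbitrary points of $[0,1]\times\{\pm1\}\times[0,1]$, every iterate is positive on $[0,1]$.
2. Suppose that $R_i$ is overwritten by $\mathbb I(A_i=-1)$ whenever $X_i\le Kh$. This affects at most $2Knh$ observations. Then $F^{(j)}$ is negative on all of $[0,1]$ for every $j\ge K/h$, whereas $F^{(0)}$ is positive on $[K'h,1]$.

The fraction of outliers needed to reverse the robust rule therefore has exact order $\sqrt{\lambda\varrho}$. Under the contamination in part 2, the ordinary binomial rule is wrong for only a fraction $O(h)$ of patients.

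## 4 Consistency of the Computed Rule

We now allow general covariates and kernels. Call a trial *nondegenerate* if $\mu_{\pm1}(X)>0$ almost surely and $\log\{\mu_1(X)/\mu_{-1}(X)\}$ has no atoms. Call a continuous kernel *universal* if $k(x,x)\le1$ and $\mathcal H$ is dense in $L^1(P_X)$. Matérn and Gaussian kernels have this property.

**Theorem 4.1.** Consider OWL in a nondegenerate trial with $R/\pi(A,X)\le B$. Let the kernel be fixed and universal, and let $\lambda_n\to0$ and $n\lambda_n\to\infty$. The following limits hold in probability.

1. $\mathcal E(F^{(j)})\to0$ for each fixed $j$.
2. If (M) holds, then $\sup_{j\ge0}\mathcal E(F^{(j)})\to0$.
3. If $G\ge D$ and $J_n(\hat F)\le\inf J_n+o(1)$, then $\mathcal E(\hat F)\to0$.

Part 3 is essentially contained in Wang (2026a) and is included for comparison. Part 1 shows that stopping after a fixed number of steps preserves consistency for every loss considered here. Part 2 and Corollary 3.2 determine when the algorithm can be run indefinitely.

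**Corollary 4.2.** Assume $G(p)>D$ for all $p\in\mathbb R$. Then $\limsup_{j\to\infty}\mathcal E(F^{(j)})\to0$ in probability for every trial, kernel and tuning sequence allowed in Theorem 4.1 if and only if (M) holds.

The bound (2) has the same form on both sides of this division. The relation between excess risk and excess surrogate risk thus does not determine whether the computed rule is consistent.

## 5 Learning Rates under Geometric Noise

The geometric noise condition limits the treatment contrast near the decision boundary (Steinwart and Scovel, 2007; Zhao et al., 2012). If one treatment is better on the whole covariate space, there is no boundary, and the condition holds with every exponent. The next theorem shows that IRCO has no uniform rate even then. It applies to every loss in Table 1, including those satisfying (M).

**Theorem 5.1.** Assume $g'(z)=O(e^{-\beta z})$ for some $\beta>1$, and let $\varepsilon\in(0,1)$. There is $\Delta>0$ with the following property. For any $\lambda_n\to0$ and Gaussian kernels with bandwidths $\varrho_n\le1$, there are trials $P_n$ on the closed unit ball of $\mathbb R^m$, with fair randomization and binary rewards, such that:

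1. $\mu_1-\mu_{-1}\ge\Delta$ on the whole ball;
2. with probability tending to one, every OWL iterate $F^{(j)}$, $j\ge0$, assigns treatment $-1$ to a fraction at least $1-\varepsilon$ of the population;
3. if $G\ge D$, global minimizers of $J_n$ have excess risk tending to zero in probability.

The covariate takes three values, whose locations depend on $n$. The construction is in the spirit of the examples of Long and Servedio (2010) for convex losses. The additional step is to show that reweighting never corrects the initial error.

## 6 Conclusions

Guarantees for the global minimizer of a robust binomial loss extend to IRCO only in part. Under the strict form of A2, consistency over nondegenerate trials extends exactly when $T(p)+T(-p)$ is nonincreasing on $[0,\infty)$. Uniform rates under geometric noise do not extend for any loss in Table 1. In the setting of Theorem 4.1, either choosing a loss that satisfies (M) or fixing the number of iterations ensures consistency.

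The proof of Theorem 3.1 uses a maximum principle for the exponential kernel on an interval. We have not shown that fronts propagate for smoother kernels or for covariates with a density in higher dimensions. The characterization also leaves out losses that violate the strict form of A2, such as truncation at $\sigma\ge2\log2$.

## SUPPLEMENTARY MATERIAL

### S.1 Proof of Lemma 2.1

The function $T$ is Lipschitz, and $T'=-w\varphi$ at every continuity point of $w$. Since $\varphi(-p)=e^p\varphi(p)$, condition (M) is equivalent to
$$
w(p)\ge e^pw(-p)\quad\text{for all }p>0\text{ such that }w\text{ is continuous at }\pm p. \tag{3}
$$

*Part 1.* If (M) fails, then $G'(p_1)>0$ at some $p_1>0$ with $w$ continuous at $\pm p_1$. Since $G(-\infty)=D<\min_{[0,p_1]}G$, some $p_2<0$ has $G(p_2)<\min_{[0,p_1]}G$. At $\bar\eta=1/2$ we have $C=G/2$, and both strict inequalities persist for nearby $\bar\eta$.

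*Part 2.* Choose $p_1$ strictly between $\log\{\bar\eta/(1-\bar\eta)\}$ and $\log(e^\sigma-1)$. Then $T=s$ on a neighborhood of $[-p_1,p_1]$. Hence $C'(p_1)>0$ and $\min_{[0,p_1]}C=H(\bar\eta)>\bar\eta\sigma=C(-\infty)$.

*Part 3.* For tcave with $\sigma=\log2$, we have $w(-p)=0$ for $p>0$, so (3) holds. For $\log2<\sigma<2\log2$, apply part 2 with $\bar\eta$ near $1/2$.

For the other families, let $r=-(\log g')'$ on the interval $(0,z_0)$ where $g'>0$.

- For ccave, $z_0=\infty$ and $r=1/\sigma^2$.
- For bcave, $z_0=\sigma^2/2$ and $r(z)=2/(z_0-z)$.
- For acave, $z_0=\sigma^2\pi^2/2$, and the product formula for the sine gives $r(z)=\sum_{l\ge1}(l^2z_0-z)^{-1}$.

Each $r$ is convex and nondecreasing. The interval $[s(p),s(-p)]$ has length $p$ and midpoint at least $\log2$. If $w(-p)>0$, Jensen's inequality therefore gives
$$
\log\frac{w(p)}{w(-p)}=\int_{s(p)}^{s(-p)}r(z)\,dz\ge p\,r(\log2).
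$$
So (3) holds when $r(\log2)\ge1$, which covers the listed ranges.

In the remaining bcave range, $G''(0)=\frac12g'(\log2)\{1-r(\log2)\}>0$ and $G(0)>1=D$. The argument of part 1 then applies with a small $p_1$. ∎

### S.2 A Comparison Lemma

Consider the setting of Section 3. Define measures on $[0,1]$ by
$$
\nu_\pm=\frac1n\sum_{i:\,y_i=\pm1}\rho_i\delta_{X_i},\qquad
\kappa=\frac{\lambda}{2\varrho}\,dx+\frac\lambda2(\delta_0+\delta_1).
$$
For $\Lambda\ge1$, let $\mathcal L$ be the class of functions $[0,1]\to[0,\Lambda]$ with Lipschitz constant at most $\Lambda/h$. Call the sample and tuning *$(\Lambda,\zeta)$-regular for $\eta$* if $h\le1/2$ and, for every $\psi\in\mathcal L$ and every interval $I\subset[0,1]$ of length at most $h$,
$$
\Big|\int_I\psi\,(d\nu_+-\eta\,dx)\Big|\le\zeta h,\qquad
\Big|\int_I\psi\,(d\nu_--(1-\eta)\,dx)\Big|\le\zeta h,\qquad
3\Lambda\kappa(I)\le\zeta h .
$$

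**Lemma S.1.** Given $\Lambda$ and $\zeta>0$, there is $c>0$ with the following property. If $nh_n/\log n\to\infty$, then under any sequence $P_{\eta_n}$, with probability tending to one, regularity for $\eta_n$ holds for all tunings with $\lambda/\varrho\le c$ and $h_n\le h\le1/2$. This is true for OWL and for RWL.

*Proof.* The last requirement follows from $\kappa(I)/h\le\lambda/(2\varrho)+\sqrt{\lambda/(2\varrho)}$.

Partition $[0,1]$ into $Q=\lceil\{n/(h_n\log n)\}^{1/2}\rceil$ equal cells. Then $Qh_n\to\infty$ and $n/(Q\log n)\to\infty$. For OWL, the measures $\nu_+$ and $\nu_-$ have means $\eta_n\,dx$ and $(1-\eta_n)\,dx$. The mass of a cell is an average of independent terms bounded by 2, each with variance at most $4/Q$. Fix $\epsilon\in(0,1)$. By Bernstein's inequality and a union bound, with probability tending to one every cell mass is within $\epsilon/Q$ of its mean.

For RWL, $R$ is a fair coin independent of $X$, whatever $\eta_n$ is. The fitted line thus tends uniformly to $1/2$ in probability. Consequently $\max_i|\rho_i-1|\to0$ in probability, and $y_i=A_i(2R_i-1)$ for all $i$ with probability tending to one. Since $P\{A(2R-1)=1\mid X\}=\eta_n(X)$, the same cell estimate holds.

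On this event, each of the at most $Qh$ cells inside $I$ contributes an error of at most $\Lambda\epsilon/Q+3\Lambda/(Q^2h)$. The two end cells contribute at most $4\Lambda/Q$ together. The total is at most $\Lambda\{\epsilon+7/(Qh_n)\}h$, which is below $\zeta h$ for small $\epsilon$ and large $n$. ∎

From now on, continuous functions on $[0,1]$ are extended to $\mathbb R$ by constants, and second derivatives are taken in the sense of distributions. They may therefore have atoms at $0$ and $1$.

**Lemma S.2.** Let $\gamma>0$, $0<\tau\le1$ and $3\zeta<\min(\tau,\gamma/2)$, and assume $(\Lambda,\zeta)$-regularity for $\eta$. Let $\psi_\pm\in\mathcal L$. Let $u:[0,1]\to[-\Lambda,\Lambda]$ be Lipschitz, with $u''$ a finite measure satisfying
$$
h^2u''+\{\eta\psi_+-(1-\eta)\psi_-\}\,dx\le-\gamma\,dx\quad\text{on }[0,1]. \tag{4}
$$
Let $F$ be a finite minimizer of (1), with weights such that
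$$
W_i\varphi(u(X_i))\le\psi_+(X_i)\ \text{ if }y_i=1,\qquad
W_i\varphi(-u(X_i))\ge\psi_-(X_i)\ \text{ if }y_i=-1. \tag{5}
$$
Then $F\le u+\tau$. If instead the left side of (4) is at least $\gamma\,dx$ and both inequalities in (5) are reversed, then $F\ge u-\tau$.

*Proof.* The second statement follows from the first by exchanging the labels and changing the signs of $F$ and $u$.

Put $\xi=n^{-1}\sum_i\rho_iW_iy_i\varphi(y_iF(X_i))\delta_{X_i}$. Stationarity in (1) gives $\lambda f=\int k(\cdot,x)\,d\xi(x)$. On the real line, $k(\cdot,x)''=\varrho^{-2}k(\cdot,x)-2\varrho^{-1}\delta_x$. The kernel expansion of $f$ has slope $f(0)/\varrho$ at $0-$ and slope $-f(1)/\varrho$ at $1+$. After extension by constants, we therefore have
$$
h^2F''=(F-b)\,\kappa-\xi. \tag{6}
$$
With an intercept, $\xi$ has total mass zero, so (6) shows that $b$ is the $\kappa$-average of $F$. With or without an intercept, $b\le\max(0,\max F)$.

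Let $z=F-u$, and suppose that $Z=\max z=z(x_0)>\tau$. By reflection, assume $x_0\le1/2$. On $S=\{x\in[0,1]:z(x)\ge Z-\tau\}$ we have $F>u$ and
$$
F-b\ge(-\Lambda+Z-\tau)-(\Lambda+Z)\ge-3\Lambda .
$$
Since $\varphi$ is decreasing, (5) gives $\xi\le\psi_+\nu_+-\psi_-\nu_-$ on $S$. Combining (4), (6) and regularity, we find
$$
h^2z''(I)\ge\gamma|I|-3\zeta h
$$
for every interval $I\subset S$ of length at most $h$.

At the maximum, $z'(x_0-)\ge0$. Hence $h^2z'(x+)\ge\gamma(x-x_0)-3\zeta h$ as long as $x\le x_0+h$ and $[x_0,x]\subset S$. On that range, integration gives
$$
z(x_0+rh)\ge Z+\gamma r^2/2-3\zeta r .
$$
For $0\le r\le1$ the right side exceeds $Z-\tau$. By continuity, all of $[x_0,x_0+h]$ lies in $S$. Taking $r=1$ gives $z(x_0+h)>Z$, a contradiction. ∎

### S.3 Proof of Theorem 3.1

Write $\eta=\eta_n$, and take $p_1,p_2$ from Definition 2.2.

*Step 1: smoothing the weights.* By continuity, there is $a\in(0,|p_2|)$ with $C(p_2)<\min_{[-a,p_1]}C$. For $\tau>0$ define the Lipschitz functions
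$$
w^+(p)=\frac1\tau\int_{p+2\tau}^{p+3\tau}w\ \ge\ w(p+2\tau),\qquad
w^-(p)=\frac1\tau\int_{p-3\tau}^{p-2\tau}w\ \le\ w(p-2\tau).
$$
Set
$$
N(p)=(1-\bar\eta)w^-(-p)\varphi(-p)-\bar\eta\,w^+(p)\varphi(p),\qquad V(p)=\int_0^pN .
$$
As $\tau\to0$, $N$ stays bounded and converges to $C'$ almost everywhere and at $p_1$. So $V\to C-C(0)$ uniformly on $[p_2,p_1]$. Fix $\tau<\min(a,1)$ so small that $N(p_1)>0$ and $V(p_2)<\min_{[-a,p_1]}V$.

Next choose $\gamma\in(0,N(p_1)]$ so small that $V(p)-2\gamma p$ attains its minimum over $[p_2,p_1]$ at a point $p_*<-a$. Then
$$
V(p)-V(p_*)\ge2\gamma(p-p_*)\ \text{ on }[p_*,p_1],\qquad N(p_*)\ge2\gamma,\qquad p_*+\tau<0 .
$$

*Step 2: the front.* Solve $U''=N(U)-\gamma$ with $U(0)=p_*$ and $U'(0)=0$. Then $U''(0)>0$, and while $U\in[p_*,p_1]$,
$$
\tfrac12(U')^2=V(U)-V(p_*)-\gamma(U-p_*)\ge\gamma(U-p_*).
$$
Thus $U$ increases and reaches $p_1$ at a finite time $t_1$. Set $U=p_*$ on $(-\infty,0]$ and $U=p_1$ on $[t_1,\infty)$.

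The resulting function is nondecreasing and Lipschitz. It satisfies $U''\le\{N(U)-\gamma\}\,dx$ on $\mathbb R$, because $N\ge\gamma$ at $p_*$ and $p_1$ and the atom at $t_1$ is negative.

For $t\ge h$, let $u_t(x)=U((x-t)/h)$ on $[0,1]$, and take
$$
\psi_+=w^+(u_t)\varphi(u_t),\qquad\psi_-=w^-(-u_t)\varphi(-u_t).
$$
Since $\eta\le\bar\eta$, we have $\eta\psi_+-(1-\eta)\psi_-\le-N(u_t)$. Extension by constants creates no atom at $0$ and a nonpositive atom at $1$. Hence (4) holds for $u_t$.

*Step 3: a barrier for the starting point.* From $0<C'(p_1)\le w(p_1)\{\varphi(-p_1)-\bar\eta\}$ we get $\varphi(-p_1)>\bar\eta$. Put $\eta_0=\varphi(-p_*)/2$. For $K$ large enough, there is a nondecreasing $C^2$ function $U_0$ that equals $p_*$ on $(-\infty,t_1+1]$, equals $p_1$ on $[K,\infty)$, and has $U_0''\le\eta_0/2$.

Let $u(x)=U_0(x/h)$ and $\psi_\pm=\varphi(\pm u)$. Then (5) holds with $W_i=1$, and the left side of (4) has density $U_0''(x/h)+\eta-\varphi(-u)$. On $[0,Kh]$, where $\eta\le\eta_0$, this is at most $-\eta_0/2$. Elsewhere it is at most $\bar\eta-\varphi(-p_1)<0$. After decreasing the margin $\gamma$ in (4), that inequality holds for $u$ and for every $u_t$. Also $u\le u_h$.

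*Step 4: the constants.* Choose $\Lambda$ so that all these barriers are bounded by $\Lambda$ and all the functions $\psi_\pm$ belong to $\mathcal L$. It does not depend on $t$ or $h$. Choose $\zeta<1-\bar\eta$ with $3\zeta<\min(\tau,\gamma/2)$. Put $\theta=\tau/\|U'\|_\infty$, and enlarge $K$ so that $K\ge1/\theta$. Take $c$ from Lemma S.1, and decrease it so that $c\le\min\{1/(2K),-p_*-\tau\}$.

We work on the event of Lemma S.1. The rest of the argument is deterministic.

*Step 5: induction.* We claim that
$$
F^{(j)}\le u_{(1+j\theta)h}+\tau\qquad\text{for all }j\ge0. \tag{7}
$$
Regularity gives $\nu_-([0,h])>0$, so some observation in $[0,h]$ has $y_i=-1$ and $\rho_i>0$. Its weight $W_i$ is 1 at the start. After any iterate satisfying (7), its weight is at least $w(-p_*-\tau)>0$. Each iterate considered below is therefore either finite or identically $-\infty$, and in the second case (7) is trivial.

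For $j=0$, (7) follows from Step 3 and Lemma S.2. Now suppose that $F^{(j)}\le u_t+\tau$, and let $v=u_{t+\theta h}$. The choice of $\theta$ gives $F^{(j)}\le v+2\tau$. The new weights thus satisfy $W_i\le w^+(v(X_i))$ when $y_i=1$, and $W_i\ge w^-(-v(X_i))$ when $y_i=-1$. This is (5) for $v$. Step 2 and Lemma S.2 give $F^{(j+1)}\le v+\tau$, which proves (7).

For $j\ge K/h$ we have $(1+j\theta)h\ge1$. The right side of (7) then equals $p_*+\tau\le-c$ on all of $[0,1]$. ∎

### S.4 Proofs of Corollaries 3.2 and 3.3

*Corollary 3.2.* Choose a smooth, strictly increasing $\eta$ with values in $(0,\bar\eta)$, such that $\eta(0)<\eta_0$ and $\eta>\bar\eta-\epsilon$ on $[\epsilon,1]$. This trial is nondegenerate, so parts 1 and 2 follow from Theorem 4.1.

We have $h\to0$ and $nh/\log n\to\infty$, and eventually $\eta\le\eta_0$ on $[0,Kh]$. By Theorem 3.1, the late iterates assign $-1$ to everyone. That rule has excess risk $\int_0^1(2\eta-1)_+\ge(1-\epsilon)(2\bar\eta-1-2\epsilon)$. A small $\epsilon$ gives part 3. ∎

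*Corollary 3.3.* Put $p_0=\log\{\bar\eta/(1-\bar\eta)\}$, $\tau=\min(1,p_0/4)$ and $2a=\bar\eta-\varphi(-p_0/2)>0$.

For part 1, we use the lower bound in Lemma S.2 with $u\equiv p_0/2$ and $\psi_\pm=w_0\varphi(\pm u)$. Here $w_0=1$ for the starting point, and $w_0=w(p_0/4)$ afterwards. The left side of (4) has the positive density $2aw_0$. Choose $\Lambda$ and $\zeta<1/2$ as the lemma requires for both values of $w_0$.

With probability tending to one, the clean sample is $(\Lambda,\zeta/2)$-regular. Replacing $c'nh$ observations changes each integral by at most $2\Lambda c'h$. So every such modified sample is $(\Lambda,\zeta)$-regular if $c'=\zeta/(4\Lambda)$. In particular, it has $\nu_+\ne0$.

If $F^{(j)}\ge p_0/4$, then $W_i\ge w_0$ for $y_i=1$ and $W_i\le w_0$ for $y_i=-1$. The next iterate is therefore either $+\infty$, or finite and at least $p_0/4$ by the lemma. The lemma also gives $F^{(0)}\ge p_0/4$, and induction proves part 1.

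For part 2, the overwritten sample is an independent sample from $P_{\eta_n}$ with $\eta_n=\bar\eta\,\mathbb I(x>Kh)$. Theorem 3.1 gives the claim for $j\ge K/h$. The bound on the number of affected observations follows from $nh\to\infty$.

To bound $F^{(0)}$, put $K'=K+2K/a$. Let $U_1$ be the $C^1$ function with $U_1'(0)=0$, $U_1''=2$ on $(0,K)$, $U_1''=-a$ on $(K,K')$, and $U_1=p_0/2$ on $[K',\infty)$. It is nondecreasing. For $u(x)=U_1(x/h)$ and $\psi_\pm=\varphi(\pm u)$, the left side of (4) has density at least $1$ on $[0,Kh]$ and at least $a$ elsewhere. Lemmas S.1 and S.2 give $F^{(0)}\ge u-\tau$, which is positive on $[K'h,1]$. ∎

### S.5 Proofs of Theorem 4.1 and Corollary 4.2

Write $\mathbb P_n$ for the empirical average and $P$ for the expectation over a new observation $O=(X,y,\rho)$. Give $[-\infty,\infty]$ the compact metric $\mathsf d(p,q)=|\varphi(p)-\varphi(q)|$, and use the convention $0\cdot\infty=0$.

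*Step 1: a uniform law of large numbers.* Comparison with $F=0$ shows that all iterates, and $\hat F$, belong to
$$
\mathcal F_n=\{f+b:\|f\|_{\mathcal H}\le r_n,\ b\in[-\infty,\infty]\},\qquad r_n=O(\lambda_n^{-1/2})=o(\sqrt n).
$$
Let $\psi(O,p)$ be bounded and $\mathsf d$-Lipschitz in $p$, uniformly in $O$. Then
$$
\sup_{F\in\mathcal F_n}|(\mathbb P_n-P)\,\psi(O,F(X))|\to0\quad\text{in probability}. \tag{8}
$$
Indeed, restricting to $|b|\le r_n+\log n$ changes the supremum by $O(1/n)$. The restricted class has Rademacher complexity at most $(2r_n+\log n)/\sqrt n$. Symmetrization and contraction (Bartlett and Mendelson, 2002) then give (8). By uniform approximation, (8) also holds for $\psi=\rho T(yp)$, since $T$ is continuous on $[-\infty,\infty]$.

*Step 2: the pointwise recursion.* Let $\ell=\log(\mu_1/\mu_{-1})$, and define
$$
q_0=\ell,\qquad q_{j+1}=\ell+\log\frac{w(q_j)}{w(-q_j)}\in[-\infty,\infty].
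$$
As a function of $\ell\ne0$, each $q_j$ is odd. For $\ell>0$, it is at least $\ell$, nondecreasing, and strictly increasing where finite. The function $w$ has countably many discontinuities, and $\ell(X)$ has no atoms. Hence, almost surely, every $q_j(X)$ is nonzero with sign $d^*(X)$, and $w$ is continuous at $\pm q_j(X)$.

*Step 3: finitely many iterations.* We prove by induction that
$$
P\,\mathsf d(F^{(j)},q_j)\to0\quad\text{and}\quad\lambda_n\|f^{(j)}\|_{\mathcal H}^2\to0\qquad\text{in probability}. \tag{9}
$$
Let $W$ be the weights that define $F^{(j)}$. Put $W^*=1$ if $j=0$, and $W^*=w(yq_{j-1}(X))$ otherwise. For $j\ge1$, the induction hypothesis and (8) give $\mathbb P_n\mathsf d(F^{(j-1)},q_{j-1})\to0$. Since $w$ is bounded and almost surely continuous at $\pm q_{j-1}(X)$, it follows that $\mathbb P_n|W-W^*|\to0$ in probability. For $j=0$ this is trivial.

Let $\Gamma(x,p)=\mathbb E[\rho W^*s(yp)\mid X=x]$. Its unique minimizer on $[-\infty,\infty]$ is $q_j(x)$, and we denote the minimum by $\Gamma^*(x)$. Define $\Gamma_L$ in the same way with $s_L=\min(s,L)$, which is $\mathsf d$-Lipschitz. For fixed $u\in\mathcal H$, optimality in (1) gives
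$$
\mathbb P_n\rho W^*s_L(yF^{(j)})+\tfrac{\lambda_n}2\|f^{(j)}\|_{\mathcal H}^2\le\mathbb P_n\rho W^*s(yu)+o_P(1).
$$
Moreover, $\inf_{u\in\mathcal H}P\,\Gamma(X,u)=P\,\Gamma^*$. To see this, clip $q_j$ at a high level and approximate the result in $L^1(P_X)$. Together with (8), this shows that for every $L$,
$$
P\,\Gamma_L(X,F^{(j)})+\tfrac{\lambda_n}2\|f^{(j)}\|_{\mathcal H}^2\le P\,\Gamma^*+o_P(1).
$$

Fix $t\in(0,1/2)$. Let $\Gamma_L^*(x)$ be the minimum of $\Gamma_L(x,\cdot)$, and let $\Gamma_L^t(x)$ be its minimum over $\{p:\mathsf d(p,q_j(x))\ge t\}$. Then
$$
P\big[(\Gamma_L^t-\Gamma_L^*)\,\mathbb I\{\mathsf d(F^{(j)},q_j)\ge t\}\big]+\tfrac{\lambda_n}2\|f^{(j)}\|_{\mathcal H}^2\le P(\Gamma^*-\Gamma_L^*)+o_P(1). \tag{10}
$$
The continuous functions $\Gamma_L(x,\cdot)$ increase to $\Gamma(x,\cdot)$, so their minima over compact sets converge. Thus $P(\Gamma^*-\Gamma_L^*)\to0$, while $\Gamma_L^t-\Gamma_L^*$ has an almost surely positive limit.

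Given $\epsilon>0$, choose $a\in(0,1)$ and then $L$ such that $P(\Gamma_L^t-\Gamma_L^*<a)\le\epsilon$ and $P(\Gamma^*-\Gamma_L^*)\le a\epsilon$. By (10), we have $P\{\mathsf d(F^{(j)},q_j)\ge t\}\le2\epsilon+o_P(1)$, and the penalty is at most $\epsilon+o_P(1)$. This proves (9). Part 1 follows because $q_j$ is nonzero with sign $d^*$.

*Step 4: all iterations.* Under (M), we have $G\ge D$, and (3) gives $|q_j|\ge(j+1)|\ell|$ almost surely. Hence $\mathcal R_T(q_j)\to\mathcal R_T^*$.

The inequality $g(z')\le g(z)+g'(z)(z'-z)$ shows that $J_n(F^{(j)})$ is nonincreasing in $j$. This remains true in the degenerate cases, because a zero weight means that the corresponding loss already equals $D$. By (2), (8) and (9), for each fixed $j$,
$$
T(0)\sup_{l\ge j}\mathcal E(F^{(l)})\le J_n(F^{(j)})-\mathcal R_T^*+o_P(1)=\mathcal R_T(q_j)-\mathcal R_T^*+o_P(1).
$$
Take $j$ large and apply part 1 to the earlier iterates. This proves part 2.

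For part 3, (8) gives $\mathcal R_T(\hat F)\le\mathcal R_T(u)+o_P(1)$ for each $u\in\mathcal H$. Let $u$ approximate a large multiple of $d^*$ in $L^1(P_X)$, and apply (2). ∎

In Corollary 4.2, sufficiency is part 2 of the theorem. Necessity follows from Lemma 2.1, part 1, and Corollary 3.2, part 3. ∎

### S.6 Proof of Theorem 5.1

*The trials.* The kernel is $k(x,x')=\exp\{-\|x-x'\|^2/(2\varrho_n^2)\}$. Put $r=\min(1,\lambda_n^{1/3})$ and $x_l=lr\varrho_ne_1$ for $l=-1,0,1$, where $e_1$ is a unit vector. Give these points probabilities $1-\varepsilon$, $\varepsilon/2$ and $\varepsilon/2$.

Let $L\ge2$ be a constant to be chosen. Specify the masses $M_l^\pm=P_X(\{x_l\})\mu_{\pm1}(x_l)$ by
$$
M^+=a\,(1+2e^{-L},\ e^L,\ 1+2e^{3L}),\qquad M^-=a\,(1,\ 3+2e^{-L},\ 1),
$$
where $a>0$ is small enough that all means are at most 1. Since $M_l^+>M_l^-$, the contrast at the three points is at least some $\Delta>0$ independent of $n$. Elsewhere, give $\mu_{\pm1}$ their values at $x_0$. This proves part 1. The corresponding empirical masses converge to $M^\pm$ in probability.

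*The starting point.* Identify $F$ with its vector of values $(F_{-1},F_0,F_1)$. The reproducing property gives
$$
|F_{-1}-2F_0+F_1|\le\|f\|_{\mathcal H}\,(6-8e^{-r^2/2}+2e^{-2r^2})^{1/2}=O(r^2\|f\|_{\mathcal H}).
$$
For $F^{(0)}$, the right side is $O(\lambda_n^{1/6})$.

Conversely, $k(\cdot,x_0)$ has norm one and values tending to $(1,1,1)$. The function $\{k(\cdot,x_1)-k(\cdot,x_{-1})\}/(1-e^{-2r^2})$ has values $(-1,0,1)$ and squared norm $O(r^{-2})$. So every vector in the plane $\Pi=\{F_{-1}-2F_0+F_1=0\}$ is a limit of values of functions with penalty $O(\lambda_n^{1/3})$.

The limiting loss $\sum_l\{M_l^+s(F_l)+M_l^-s(-F_l)\}$ is strictly convex and coercive. Therefore $F^{(0)}$ converges in probability to its minimizer over $\Pi$. Direct calculation shows that its gradient at $(-L,L,3L)\in\Pi$ is $-a(1,-2,1)$, which is orthogonal to $\Pi$. Hence $F^{(0)}\to(-L,L,3L)$.

*The later iterates.* Let $\mathcal T=\{F:\min(-F_{-1},F_0,F_1)\ge L-1\}$. Call a label *agreeing* if it matches the sign pattern $(-,+,+)$ at its point. With probability tending to one, $F^{(0)}\in\mathcal T$ and all empirical masses are within a factor 2 of their limits. We work on this event.

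Suppose that $F^{(j)}\in\mathcal T$. Agreeing labels then have weights between $w(1)>0$ and $\sup w$. The other labels have weights $O(e^{-\beta L})$ and limiting masses at most $5a$.

Compare $F^{(j+1)}$ with a function whose values tend to $(\beta+1)L\,(-1,1,3)$ and whose penalty tends to zero. For this function, the agreeing labels contribute $O(ae^{-\beta L})$ to (1), and the others contribute $O(aLe^{-\beta L})$. The implied constants depend only on $g$ and $\beta$, and the comparison function does not depend on $j$. Each agreeing label has empirical mass at least $a/2$. So, for large $n$ and uniformly in $j$,
$$
\max\big\{s(-F^{(j+1)}_{-1}),\ s(F^{(j+1)}_0),\ s(F^{(j+1)}_1)\big\}\le C_1Le^{-\beta L},
$$
with $C_1$ depending only on $g$ and $\beta$. Since $\beta>1$, we can fix $L$ so that the right side is at most $s(L-1)$. Then $F^{(j+1)}\in\mathcal T$. Every iterate is thus negative at $x_{-1}$, which proves part 2.

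*Global minimizers.* Since $T$ is bounded and the six empirical masses converge, the empirical $T$-risk converges to $\mathcal R_T$ uniformly over all $F$. Compare a global minimizer with $L'k(\cdot,x_0)$, and let $n\to\infty$ and then $L'\to\infty$. Its excess $T$-risk tends to zero in probability, and (2) gives part 3. ∎

## References

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research* 3.

Debruyne, M., Christmann, A., Hubert, M. and Suykens, J. A. K. (2010). Robustness of reweighted least squares kernel based regression. *Journal of Multivariate Analysis* 101.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics* 42.

Fife, P. C. and McLeod, J. B. (1977). The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Archive for Rational Mechanics and Analysis* 65.

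Kanamori, T., Fujiwara, S. and Takeda, A. (2014). Breakdown point of robust support vector machine. arXiv:1409.0934.

Kudekar, S., Richardson, T. and Urbanke, R. (2011). Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Transactions on Information Theory* 57.

Li, A. H. and Bradic, J. (2018). Boosting in the presence of outliers: adaptive classification with nonconvex loss functions. *Journal of the American Statistical Association* 113.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Annals of Statistics* 45.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78.

Park, S. Y. and Liu, Y. (2011). Robust penalized logistic regression with truncated loss functions. *Canadian Journal of Statistics* 39.

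Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Annals of Statistics* 39.

Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics* 35.

Wang, Z. (2024). Unified robust estimation. *Australian & New Zealand Journal of Statistics* 66. arXiv:2010.02848.

Wang, Z. (2026a). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

Wang, Z. (2026b). Neural networks of outcome weighted learning for individualized treatment rules. arXiv:2607.16407.

Wu, Y. and Liu, Y. (2007). Robust truncated hinge loss support vector machines. *Journal of the American Statistical Association* 102.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association* 107.

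Zhou, X., Mayer-Hamblett, N., Khan, U. and Kosorok, M. R. (2017). Residual weighted learning for estimating individualized treatment rules. *Journal of the American Statistical Association* 112.
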